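\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tilO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why a RELU is just more dropout: A short proof of reversibility, with implications for depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A RELU layer with random weights, run backwards with dropout, is a generative model. The reversibility theorem of Arora, Liang and Ma says that the same layer, run forwards, approximately recovers the sparse hidden vector from a sample of this model. Their proof controls the nonlinearity by a fourth-order expansion of a Gaussian integral.

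This paper gives a short, self-contained proof in which the nonlinearity never has to be estimated. (i) After the signs of the rows of the weight matrix are randomized, the RELU gates of the generative model are fair coins, so the problem is \emph{exactly} the linear one with half as many nodes kept. (ii) The linear problem takes one exponential moment and Markov's inequality. Two hypotheses of the original theorem turn out to be unnecessary.

One further lemma gives reversibility with high probability for any number of layers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When can the forward pass of a deep net be read as inference in a generative model? \citet{ALM15}, henceforth ALM, answer this for nets with random weights. Their model, the \emph{shadow distribution}, turns a hidden vector $h$ into an input $x$ by applying the weight matrix $W$, then RELUs, then dropout. Their main theorem (Theorem~2.3 there) concerns one layer. If $h$ is nonnegative and $k$-sparse, and dropout keeps $t$ nodes on average, then the feedforward layer $r(W^Tx+b)$ returns $h$ with relative squared error $\tilO(k/t)$.

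The work lies in showing that $W^Tx$ is close to $h$ in every coordinate. ALM view the contribution of one hidden coordinate as a small perturbation of the input to each RELU. To find its average effect they differentiate a Gaussian integral four times, truncate it, and bound the remainder (their Lemma~B.1). They then condition on the dropout pattern, estimate Orlicz norms, apply Bernstein's inequality, and remove the conditioning. The perturbation is small because $h$ is assumed to have no dominant coordinate, and the assumption $t<k^2$ is invoked to absorb the remainder.

The present paper replaces the perturbation argument with an identity. A row $w$ of $W$ contributes to $W^Tx$ a multiple of $ww^Th$ if its gate is open, and nothing if it is closed. Changing $w$ to $-w$ toggles the gate and leaves $ww^T$ alone. So the gate acts as an independent fair coin, and can be merged with the dropout. What is left is a linear problem that takes a few lines.

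Section~\ref{sec:single} contains the entire proof. It quotes no concentration inequality other than Markov's. It needs neither of the two assumptions just mentioned, and it also covers random $\pm1$ weights.

The rest of the paper is not needed for that proof. ALM treat two and three layers in expectation, and say they believe that high probability bounds hold at every constant depth. Section~\ref{sec:multi} proves such a bound, in which the errors of the layers add up. The appendix gives two examples that explain the form of our statements.

\subsection{Related Work and Notation}

The closest work is that of ALM, which follows \citet{ABGM14}; we know of no later proof of their theorem. We keep its elementary closing steps: thresholding an entrywise bound, passing to most $W$ by Markov's inequality, and treating extra dropout as a change of $t$.

Our tools have been used elsewhere, and the contribution is to see that they suffice here. \citet[Proposition~2]{HN20} use random signs to identify the gates in the Jacobian of a random RELU net with Bernoulli masks. \citet[Lemma~1]{GKM18} use the first-moment form of the same symmetry. Our exponential moment calculation is the textbook one behind Bernstein's inequality \citep{BLM13}.

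In statistics, $W^Tx$ is the linear estimator for a single-index model. \citet{PVY17} analyze it for general nonlinearities, followed by a metric projection. \citet{NLC16} bound it entrywise, using Orlicz norms and Bernstein's inequality as ALM do. For deep nets, \citet{GZLZL17} study invertibility through restricted isometries, and \citet{PRE17} analyze the forward pass as layered thresholding in a sparse model with linear layers.

In Section~\ref{sec:multi} we split a Gaussian matrix into its action on one vector and an independent remainder. This device is standard for single-index models, and is the simplest case of the conditioning technique of \citet{Bolt14} and \citet{BM11}. \citet{LN19} apply that technique to deep weight-tied autoencoders in the limit of large width.

\medskip\noindent
{\bf Notation:} The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\|\cdot\|_0$ counts nonzero entries. The RELU $r(z)=\max(z,0)$, the product $\odot$ and inequalities between vectors act entrywise, and $\one$ is the all-ones vector. The net has $N$ nodes in total, and $\tilO(\cdot)$ suppresses powers of $\log N$. Throughout, $L=12\log N$, so that $e^{-L}=N^{-12}$.

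\section{The single layer model}
\label{sec:single}

Let $W\in\R^{n\times m}$ have independent $\mathcal N(0,1)$ entries and rows $w_1,\dots,w_n$; here $N=n+m$. The dropout mask $\xi\in\{0,1\}^n$ has independent entries, each equal to $1$ with probability $\rho$, and $t=\rho n$. The hidden vector $h\in\R^m$, the matrix and the mask are independent. The generative model of ALM is
\begin{equation}
x=r\Big(\frac2t\,Wh\Big)\odot\xi. \label{eq:model}
\end{equation}

\begin{theorem}[Informal version of Theorem~\ref{thm:single}]
If $h$ is nonnegative and has far fewer than $t$ nonzero entries, then $r(W^Tx+b)\approx h$ for an offset $b$ whose entries are all equal.
\end{theorem}

\subsection{Why the linear case is the only case}

For the linear model $x=\frac1nWh$, the vector $W^Tx$ is the sample covariance $\frac1n\sum_jw_jw_j^T$ applied to $h$. For model~\eqref{eq:model} the same is true with a random subsample of the rows.

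\begin{proposition}[A RELU is a fair coin]\label{prop:coin}
Fix $h\ne0$. Let $\eta_1,\dots,\eta_n$ be independent Bernoulli$(\rho/2)$ variables, independent of $W$. Then $W^Tx$ has the same distribution as $\frac2t\sum_j\eta_j\,w_jw_j^Th$.
\end{proposition}

\begin{proof}
By definition, $W^Tx=\frac2t\sum_j\xi_j\,1_{\{\ip{w_j}{h}>0\}}\,w_jw_j^Th$. Multiply each row by an independent uniform sign. This preserves the distribution of $W$ and every matrix $w_jw_j^T$. Almost surely no $\ip{w_j}{h}$ is zero, so given the original $W$ and $\xi$, the new indicators are independent fair coins.
\end{proof}

\subsection{Proof of single-layer reversibility}

Put $\delta=8L/\sqrt t$.

\begin{theorem}[Reversibility]\label{thm:single}
Let $t\ge1$, and let $D_h$ be any distribution on nonnegative vectors with at most $k$ nonzero entries. For all $W$ outside a set of measure $N^{-5}$, the following holds with probability at least $1-N^{-5}$ over $h\sim D_h$ and $x$ from~\eqref{eq:model}. With $b=-\delta\|h\|\one$,
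\begin{equation}
\|r(W^Tx+b)-h\|^2\le4k\delta^2\|h\|^2=\tilO(k/t)\cdot\|h\|^2. \label{eq:rev}
\end{equation}
\end{theorem}

\begin{theorem}[Dropout Robustness]\label{thm:drop}
Let $t\ge2$, and obtain $x^{\rm drop}$ by zeroing each entry of $x$ independently with probability $1/2$. With the same quantifiers as above,
\[
\|r(2W^Tx^{\rm drop}+\sqrt2\,b)-h\|^2\le8k\delta^2\|h\|^2.
\]
\end{theorem}

These are Theorems~2.3 and~2.4 of ALM without the hypotheses $k<t<k^2$ and $\|h\|_\infty\le O(\sqrt{(\log k)/k})\|h\|$. The offset is proportional to $\|h\|$, exactly as in their proof. It is one fixed vector under their normalization $\|h\|^2=k$. If we only know that $R/K\le\|h\|\le R$, the proof below works with the fixed vector $b=-\delta R\one$ and loses a factor $K^2$. Some such convention is unavoidable, since no single offset can serve all scales (Appendix~\ref{app:scale}).

Both theorems come from the next lemma, whose proof closes the section.

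\begin{lemma}\label{lem:tail}
Let $t\ge1$, and fix unit vectors $h,v\in\R^m$. Then $\Pr_{W,\xi}\big[\ip{v}{W^Tx-h}>\delta\big]\le2e^{-L}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $z\ge0$ and $|\hat z-z|\le\theta$, then $z-2\theta\le\hat z-\theta\le z$, and therefore
\begin{equation}
0\le z-r(\hat z-\theta)\le\min(z,2\theta). \label{eq:threshold}
\end{equation}
Fix $h$. By homogeneity we may take $\|h\|=1$, the case $h=0$ being trivial. Apply Lemma~\ref{lem:tail} to the $2m$ signed coordinate vectors. Except with probability $4me^{-L}\le N^{-10}$, we get $\|W^Tx-h\|_\infty\le\delta$. By~\eqref{eq:threshold}, the error is then zero off the support of $h$ and at most $2\delta$ in each entry on it, which gives~\eqref{eq:rev}. Now average over $h\sim D_h$. By Markov's inequality, the $W$ for which~\eqref{eq:rev} fails with probability above $N^{-5}$ have measure at most $N^{-5}$.
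\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drop}]
The vector $2x^{\rm drop}$ is a sample of~\eqref{eq:model} with $t/2$ in place of $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $c=\ip vh$ and $Y_j=\frac14\ip{w_j}{v}\ip{w_j}{h}$, so that $\E Y_j=c/4$. By Proposition~\ref{prop:coin}, $\frac t8\ip{v}{W^Tx}$ is distributed as $\sum_j\eta_jY_j$. Since $|Y_j|\le\frac18(\ip{w_j}{v}^2+\ip{w_j}{h}^2)$, convexity gives
\[
\E e^{|Y_j|}\le\tfrac12\E e^{\ip{w_j}{v}^2/4}+\tfrac12\E e^{\ip{w_j}{h}^2/4}=\sqrt2<2.
\]
Let $s=1/\sqrt t\le1$. Comparing power series, $e^{sy}-1\le sy+s^2(e^{|y|}-1)$ for all real $y$. Hence
\[
\E e^{s\eta_jY_j}=1+\frac\rho2\,\E\big[e^{sY_j}-1\big]\le\exp\Big(\frac\rho2\Big(\frac{sc}4+s^2\Big)\Big).
\]
Multiplying over the $n$ independent rows and using $\rho n=t$, we obtain
\[
\E\exp\Big(\frac{\sqrt t}8\,\ip{v}{W^Tx-h}\Big)\le e^{1/2}<2.
\]
Since $\delta\sqrt t/8=L$, Markov's inequality finishes the proof.
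\end{proof}

This completes the proof of the main theorem. It applies to any independent symmetric rows with identity covariance and $\E e^{\ip wv^2/4}\le2$ for all unit $v$, such as rows of random signs. (In Proposition~\ref{prop:coin}, a row orthogonal to $h$ contributes zero whatever its coin shows.)

\section{The multilayer model}
\label{sec:multi}

Now take layers of widths $n_0,\dots,n_\ell$, with $N=\sum_jn_j$, and sparsity parameters $1\le k_j\le n_j$. The top vector $h^{(\ell)}$ comes from any distribution on nonnegative $k_\ell$-sparse vectors, normalized to have norm $1$. For $j<\ell$, the matrix $W_j\in\R^{n_j\times n_{j+1}}$ is standard Gaussian, and the mask $\xi^{(j)}$ keeps each node with probability $k_j/n_j$. All of these are independent. The generative model and the feedforward net are
\[
h^{(j)}=r\Big(\frac2{k_j}W_jh^{(j+1)}\Big)\odot\xi^{(j)},
\qquad
\tilde h^{(0)}=h^{(0)},\quad \tilde h^{(j+1)}=r\big(W_j^T\tilde h^{(j)}+b_j\big).
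\]
The typical norm of $h^{(j)}$ will be $R_j=\prod_{i=j}^{\ell-1}\sqrt{2/k_i}$. We put $\delta_j=8L/\sqrt{k_j}$ and use the offsets $b_j=-3\delta_jR_{j+1}\one$.

\begin{theorem}[Reversibility at any depth]\label{thm:multi}
Suppose $\sum_{j<\ell}\delta_j\le1/2$. For all weights outside a set of measure $N^{-5}$, with probability at least $1-N^{-5}$ over the top vector and the masks, every layer satisfies $0\le\tilde h^{(j)}\le h^{(j)}$ and
\[
\epsilon_j:=\frac{\|\tilde h^{(j)}-h^{(j)}\|}{\|h^{(j)}\|}\le12\sum_{i<j}\delta_i\sqrt{k_{i+1}}=\tilO\Big(\sum_{i<j}\sqrt{k_{i+1}/k_i}\Big).
\]
\end{theorem}

The hypothesis is mild: when it fails, the bound on $\epsilon_\ell$ exceeds $6$. The apparent obstacle to an induction is that $\tilde h^{(j)}$ depends on $W_j$, the very matrix that is about to act on it. However, it depends on $W_j$ only through the one vector $W_jh^{(j+1)}$. The following lemma shows that such dependence can do little more than rescale the signal.

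\begin{lemma}\label{lem:damaged}
In model~\eqref{eq:model}, fix $h\ne0$, assume $\delta<1$, and let $S=t\|x\|^2/(2\|h\|^2)$. Let $y\in\R^n$ be a function of $Wh$ and of randomness independent of $W$, which may include $\xi$. Except with probability $6me^{-L}$, we have $|S-1|\le\delta$ and
\[
0\le y\le x\quad\Longrightarrow\quad\|W^Ty-\lambda h\|_\infty\le2\delta\|h\|,\quad\text{where }\lambda=\frac{\ip xy}{\|x\|^2}\in[0,1].
\]
\end{lemma}

\begin{proof}
Take $\|h\|=1$, and put $g=Wh$ and $V=W(I-hh^T)$. These are jointly Gaussian and uncorrelated, hence independent, and
\begin{equation}
W^Ty=\ip gy\,h+V^Ty. \label{eq:split}
\end{equation}
On the support of $x$ we have $g=\frac t2x$. Thus $S=\ip gx=\ip{h}{W^Tx}$, and Lemma~\ref{lem:tail} with $v=\pm h$ gives $|S-1|\le\delta$ except with probability $4e^{-L}$. Given $y$, each entry of $V^Ty$ is a centered Gaussian of variance at most $\|y\|^2$. So $\|V^Ty\|_\infty\le4L\|y\|$ except with probability $2me^{-8L^2}\le2me^{-L}$.

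Suppose both bounds hold and $0\le y\le x$. Then $\ip gy=\frac t2\ip xy=\lambda S$, which is within $\delta$ of $\lambda$. Also $\|y\|\le\|x\|\le2/\sqrt t$, so $\|V^Ty\|_\infty\le\delta$. Substitute these into~\eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For each $j<\ell$, condition on $h^{(j+1)}$ and apply Lemma~\ref{lem:damaged} with $W=W_j$, $x=h^{(j)}$ and $y=\tilde h^{(j)}$. This is allowed because $\tilde h^{(j)}$ is computed from $h^{(j)}$ and the weights and masks below it. Call the resulting quantities $S_j$ and $\lambda_j$. Markov's inequality for $2^{\|\xi^{(j)}\|_0}$ also gives $\|h^{(j)}\|_0\le2k_j$, except with probability $(e/4)^{k_j}$. This is at most $e^{-L}$ because $k_j\ge256L^2$. All these events hold together except with probability $7Ne^{-L}\le N^{-10}$. As before, Markov's inequality converts this into the quantifiers of the theorem, so assume that they hold.

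We have $\|h^{(j)}\|^2/R_j^2=\prod_{i=j}^{\ell-1}S_i\in[1/2,2]$, since $\sum_i\delta_i\le1/2$. In particular, the threshold $\theta=3\delta_jR_{j+1}$ is at least $2\delta_j\|h^{(j+1)}\|$. Suppose $0\le\tilde h^{(j)}\le h^{(j)}$, as is true for $j=0$. Then Lemma~\ref{lem:damaged} and~\eqref{eq:threshold} give
\begin{equation}
0\le\lambda_jh^{(j+1)}-\tilde h^{(j+1)}\le2\theta\one. \label{eq:step}
\end{equation}
Hence $0\le\tilde h^{(j+1)}\le h^{(j+1)}$. The vector in~\eqref{eq:step} has at most $2k_{j+1}$ nonzero entries, so its norm is at most $2\theta\sqrt{2k_{j+1}}\le12\delta_j\sqrt{k_{j+1}}\,\|h^{(j+1)}\|$. Finally, $1-\lambda_j=\ip{x}{x-y}/\|x\|^2\le\epsilon_j$ by Cauchy--Schwarz. Therefore $\epsilon_{j+1}\le\epsilon_j+12\delta_j\sqrt{k_{j+1}}$, and $\epsilon_0=0$.
\end{proof}

\noindent\textbf{Dropout robustness.}
Suppose the feedforward net replaces each $\tilde h^{(j)}$ by $y'=2\tilde h^{(j)}\odot\zeta^{(j)}$ before applying $W_j^T$, where $\zeta^{(j)}$ is a fresh mask of fair coins, and uses the offsets $\sqrt2\,b_j$. The vector $x'=2h^{(j)}\odot\zeta^{(j)}$ is a sample of~\eqref{eq:model} with $t=k_j/2$, so we may also apply Lemma~\ref{lem:damaged} to $(x',y')$. The total failure probability is at most $13Ne^{-L}\le N^{-10}$. Now $\|x'\|^2/\|h^{(j)}\|^2=2S_j'/S_j\ge1/3$, so $1-\lambda_j'\le\|x'-y'\|/\|x'\|\le4\epsilon_j$. The same induction gives $\epsilon_{j+1}\le4\epsilon_j+17\delta_j\sqrt{k_{j+1}}$. At constant depth, only the constant in Theorem~\ref{thm:multi} changes.

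\medskip\noindent\textbf{Comparison for two layers.}
For $\ell=2$, inequality~\eqref{eq:step} bounds the error in the $i$-th top entry by $\epsilon_1h^{(2)}_i+6\delta_1$. If $\|h^{(2)}\|_\infty=\tilO(1/\sqrt{k_2})$, as ALM assume, the square of this is $\tilO(k_2/k_1+k_1/k_0)/k_2$. Their Theorem~3.1 states a bound in expectation with the term $k_2/k_1$ alone. The rates agree when $k_1^2\le k_0k_2$. We do not obtain their rate outside this range, and Appendix~\ref{app:shrink} shows that it can fail there for all uniform offsets chosen in advance.

\section{Conclusions}

A random RELU layer is reversible for the same reason that a random linear layer is. Seen through $W^T$, its gates are independent coins, and all that remains is the concentration of a sample covariance matrix applied to one vector. In a deeper net, the errors made by lower layers mainly shrink the signal, and so they accumulate additively.

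The single-layer proof uses only the symmetry, covariance and tails of the weights, while Lemma~\ref{lem:damaged} uses the fact that they are Gaussian. We leave open whether Theorem~\ref{thm:multi} holds for other symmetric weights.

{\small
\begin{thebibliography}{99}

\bibitem[Arora et~al.(2014)]{ABGM14}
S.~Arora, A.~Bhaskara, R.~Ge and T.~Ma. Provable bounds for learning some deep representations. \emph{ICML}, 2014. arXiv:1310.6343.

\bibitem[Arora, Liang and Ma(2015)]{ALM15}
S.~Arora, Y.~Liang and T.~Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.

\bibitem[Bayati and Montanari(2011)]{BM11}
M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem[Bolthausen(2014)]{Bolt14}
E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325, 2014.

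\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Gilbert et~al.(2017)]{GZLZL17}
A.~C. Gilbert, Y.~Zhang, K.~Lee, Y.~Zhang and H.~Lee. Towards understanding the invertibility of convolutional neural networks. \emph{IJCAI}, 2017. arXiv:1705.08664.

\bibitem[Goel et~al.(2018)]{GKM18}
S.~Goel, A.~Klivans and R.~Meka. Learning one convolutional layer with overlapping patches. \emph{ICML}, 2018. arXiv:1802.02547.

\bibitem[Hanin and Nica(2020)]{HN20}
B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376, 2020. arXiv:1812.05994.

\bibitem[Li and Nguyen(2019)]{LN19}
P.~Li and P.-M. Nguyen. On random deep weight-tied autoencoders: Exact asymptotic analysis, phase transitions, and implications to training. \emph{ICLR}, 2019.

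\bibitem[Neykov et~al.(2016)]{NLC16}
M.~Neykov, J.~S. Liu and T.~Cai. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{JMLR}, 17, 2016. arXiv:1511.08102.

\bibitem[Papyan et~al.(2017)]{PRE17}
V.~Papyan, Y.~Romano and M.~Elad. Convolutional neural networks analyzed via convolutional sparse coding. \emph{JMLR}, 18, 2017. arXiv:1607.08194.

\bibitem[Plan et~al.(2017)]{PVY17}
Y.~Plan, R.~Vershynin and E.~Yudovina. High-dimensional estimation with geometric constraints. \emph{Information and Inference}, 6, 2017. arXiv:1404.3749.

\end{thebibliography}
}

\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

Nothing above depends on the following two examples. In both, $q$ is an integer tending to infinity.

\section{The offset must know the scale}
\label{app:scale}

Let $k=q^2$, $n=t=q^3$ and $m=q^4$, so that $k<t<k^2$. Split the hidden coordinates into blocks of size $k$, and let $u_a$ equal $1/\sqrt k$ on block $a$ and zero elsewhere. Let $h=su_a$, with $a$ and $s\in\{1,t\}$ uniform and independent.

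\begin{proposition}
With probability $1-o(1)$ over $W$, no fixed $b\in\R^m$ achieves $\|r(W^Tx+b)-h\|\le\|h\|/4$ with probability at least $0.9$ over $h$.
\end{proposition}

\begin{proof}
Here $\rho=1$, so $x=sx_a$ with $x_a=r(\frac2tWu_a)$. By Lemma~\ref{lem:tail}, with probability $1-o(1)$ every $a$ has $\|W^Tx_a\|_\infty\le2$ and $\|x_a\|^2=\frac2t\ip{u_a}{W^Tx_a}\ge1/t$. Given $x_a$, the entries of $W^Tx_a$ outside block $a$ are independent $\mathcal N(0,\|x_a\|^2)$ variables, and each exceeds $\|x_a\|/2$ with probability above $0.308$. By Chebyshev's inequality and a union bound, with probability $1-O(1/k)$ at least $0.3m$ of them do so for every $a$.

Suppose $b$ exists. Then at scale $s=1$ it succeeds on at least $4/5$ of the blocks. Success requires a positive output, and hence $b_i>-2$, on at least $15/16$ of the block. So $b_i>-2$ for at least $0.75m$ coordinates. At scale $s=t$, for every $a$, at least $0.05m$ outputs outside block $a$ therefore exceed $\sqrt t/2-2\ge\sqrt t/4$. The squared error is at least $mt/320=(q/320)\|h\|^2$. Thus $b$ fails whenever $s=t$, a contradiction.
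\end{proof}

\section{The lower layer contributes to the error}
\label{app:shrink}

Let $\ell=2$, $k_2=q^4$, $k_1=q^6$ and $k_0=q^7$, so that $k_2<k_1<k_0<k_2^2$. Let $n_2=2k_2$, $n_1=k_1^{12}$ and $n_0=k_0$. Let $h^{(2)}=u$ equal $\tau=1/\sqrt{k_2}$ on a set $K$ of size $k_2$ and zero elsewhere. Note that $k_1/k_0=1/q$, whereas $k_2/k_1=1/q^2$.

\begin{proposition}
For any deterministic offsets $b_0=-\theta_0\one$ and $b_1=-\theta_1\one$, with probability $1-o(1)$ over the weights and masks, $\|\tilde h^{(2)}-u\|^2\ge1/(448q)$.
\end{proposition}

\begin{proof}
A low threshold $\theta_0$ lets too much noise through, and a high one shrinks the signal. Each estimate below holds with probability $1-o(1)$. Write $h=h^{(1)}$, $y=\tilde h^{(1)}$ and $g=W_1u$, and let $T$ be the support of $\xi^{(1)}$. Put
\[
\sigma=\frac2{\sqrt{k_0k_1}},\qquad\Lambda=\sigma\sqrt{\log k_1},\qquad\gamma=\frac1{8\sqrt q},\qquad\mu=\sum_{i\in T}g_iy_i.
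\]
We have $|T|\le2k_1$ and $\|h\|_\infty=\tilO(1/k_1)$. Since $\Pr[\mathcal N(0,1)\ge1]>1/7$, at least $k_1/7$ indices in $T$ have $g_i\ge1$, and these have $h_i\ge2/k_1\ge\sigma$. By Lemma~\ref{lem:damaged}, $\|h^{(0)}\|=(1+o(1))\sigma$ and $\ip gh=S_1=1+o(\gamma)$.

\emph{The lower layer.} By~\eqref{eq:split}, $W_0^Th^{(0)}$ is $S_0h$ plus noise, and $\|S_0h-h\|_\infty=o(\sigma)$. Given $T$, $h$ and $h^{(0)}$, the noise entries are centered Gaussians of variance at most $\|h^{(0)}\|^2$. Outside $T$ they are independent and have exactly this variance. So an entry of $W_0^Th^{(0)}$ in $T$ exceeds $h_i+2\Lambda$ with probability at most $k_1^{-2+o(1)}$, and none does. An entry outside $T$ exceeds $4\Lambda$ with probability $k_1^{-8+o(1)}$, and at least $k_1^3$ do. This leaves two cases.
\begin{itemize}
\item[(i)] If $\theta_0\le3\Lambda$, then $\|y\|^2\ge k_1^3\Lambda^2\ge1$.
\item[(ii)] If $\theta_0>3\Lambda$, then $y_i\le r(h_i-\sigma)$ on $T$, so $\mu\le\ip gh-\sigma k_1/7\le1-2\gamma$.
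\end{itemize}

\emph{The upper layer.} By~\eqref{eq:split}, we may write $W_1^Ty=\ip gy u+\|y\|(z-\ip zu u)$, with $z$ standard Gaussian and independent of $(g,y,T)$. Given $T$, the vector $y$ is independent of the entries of $g$ outside $T$, so $\ip gy-\mu$ is $\|y\|$ times a standard Gaussian. Since $1/\tau\to\infty$, it follows that
\[
W_1^Ty=\mu'u+\|y\|z\qquad\text{with }\mu'\le\mu+\|y\|/\tau.
\]
Each of the sets $A=\{i\in K:z_i\le-1\}$, $B=\{i\in K:z_i\ge1\}$ and $C=\{i\notin K:z_i\ge0\}$ has at least $k_2/7$ elements.

In case (i), every entry of $W_1^Ty$ on $B$ exceeds every entry on $A$ by at least $2$. The output therefore misses $\tau$ by more than $\tau/2$ on all of $A$ or on all of $B$. In case (ii), if $\theta_1\le-\gamma\tau$, the output is at least $\gamma\tau$ on $C$. Otherwise it is at most $r(\mu\tau+\gamma\tau)\le(1-\gamma)\tau$ on $A$. In every case the squared error is at least $(k_2/7)\gamma^2\tau^2=1/(448q)$.
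\end{proof}

\end{document}
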